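# The SNR Required by PR-BP Decoding of Large-Degree LDPC Codes on the Dicode Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—The PR-BP algorithm of Anguita, Chertkov, Neifeld, and Vasic detects and decodes a low-density parity-check (LDPC) code on a partial-response channel by fully parallel belief propagation, starting from zero messages. We ask whether it has the threshold of turbo equalization. For regular codes of large degree on the dicode channel it does not. We consider random cosets of regular ensembles with large row weight $p$ and column weight proportional to $p$, and we let the block length grow before the number of iterations. Turbo equalization decodes at every signal-to-noise ratio $s^2\ge 2\ln 4p$. We prove that PR-BP fails, however many iterations are used, throughout the range $\ln^9p\le s^2\le 2^{(1/8-\varepsilon)\log_2^2p}$. The constant $1/8$ is sharp, since PR-BP decodes for $s^2\ge 2^{(1/8+\varepsilon)\log_2^2p}$. The failure is caused by the initial messages, and cycles play no part in it. Two extra operations per symbol at the start restore the threshold of turbo equalization.

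## I. INTRODUCTION

Inter-symbol interference (ISI) in recording and transmission systems is commonly equalized to a short partial-response (PR) target, and the data are protected by an LDPC code. The reference receiver for this combination is *turbo equalization* [2], in which a BCJR detector and a sum-product decoder exchange likelihoods. Its messages on a cycle-free graph are true log-likelihood ratios, and its limiting behavior is well understood through density evolution [3], [4]. Its drawback is that each BCJR pass is sequential.

Kurkoski, Siegel, and Wolf [5] replaced the BCJR pass by parallel message passing. They found that a fixed number of iterations leaves the detector with a residual error rate even without noise. Anguita, Chertkov, Neifeld, and Vasic [1] wrote the channel likelihood in the pair-wise form of Ungerboeck [6] and derived joint belief-propagation (BP) equations from the Bethe free energy. Their parallel solver, *PR-BP*, surpassed turbo equalization at low error rates in simulations with column weights 3 and 4 on the dicode channel $h(D)=1-D$.

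Pair-wise detectors are known to behave badly on some channels. Taghavi and Siegel [7] exhibited targets on which the pair-wise linear program fails at every signal-to-noise ratio (SNR). Overconfident messages, and ways of attenuating them, are discussed in [8], [9]. These difficulties come from short cycles in the channel graph. For $h(D)=1-\alpha D^n$ that graph has no cycles, and PR-BP has the same fixed-point equations as turbo equalization. One would therefore expect the two receivers to have the same threshold. We know of no earlier asymptotic analysis of PR-BP.

In this paper we show that the expectation is wrong on the dicode channel, for random cosets of regular ensembles with large row weight $p$ and proportional column weight. The SNR beyond which PR-BP always decodes is
$$s^2=2^{(1/8+o(1))\log_2^2p},$$
whereas $s^2=2\ln 4p$ suffices for turbo equalization. The result is asymptotic in $p$, so it does not conflict with the simulations of [1].

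The mechanism is the following. Inside a run of equal symbols the dicode output is pure noise. The zero start converts this noise into fields of order $s$, which the parity checks take to be reliable. The fraction of such symbols can fall only by a factor of about 4 per iteration. Once a check has $\nu\ll\sqrt p$ of them among its inputs, an iteration multiplies the noise by about $\sqrt p/\nu$. These gains compound to $2^{(1/16+o(1))\log_2^2p}$. If this exceeds $s$, the noise overtakes the signal, which is of order $s^2$, and the progress is lost. The main difficulty is to show that the decoder never escapes afterwards, since its density evolution is neither consistent nor monotone. We do this by arguing backward from a hypothetical first escape.

Section II derives the density evolution of PR-BP. Section III states and proves the main theorem. Section IV compares PR-BP with turbo equalization, corrects its start, and treats $|\alpha|<1$. Section V concludes.

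## II. PRELIMINARIES ON MESSAGE DENSITIES

### A. The code and the channel

We draw a code of length $N$ from the regular ensemble with column weight $q$ and row weight $p$, where
$$\rho p\le q<p$$
for a fixed $\rho\in(0,1)$. As in [3], we use a uniformly random coset known to the receiver. Thus the symbols $x_i\in\{-1,1\}$ are independent and uniform, and the receiver knows the parity $c_a=\prod_{i\in a}x_i$ of each check $a$.

The dicode channel output is $y_i=x_i-x_{i-1}+\xi_i$, with white Gaussian noise of variance $\sigma^2$. We put $g=1/\sigma^2$. The SNR, normalized as in [1], is $s^2=2g$. The likelihood is proportional to
$$\exp\Big(\sum_i u_ix_i+g\sum_i x_{i-1}x_i\Big),\qquad u_i=g(y_i-y_{i+1}).$$
For fixed $n$, the targets $1\pm D^n$ reduce to this one by de-interleaving and by sign changes that the coset absorbs. Our dicode results hold for them as well.

### B. The PR-BP algorithm

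Let $f(z)=\tanh^{-1}(\tanh g\,\tanh z)$. Let $F_i^t$ and $B_i^t$ be the messages that bit $i$ receives from its left and right ISI nodes at time $t$. PR-BP updates all messages in parallel:
$$
\begin{aligned}
F_{i+1}^{t+1}&=f\Big(u_i+F_i^t+\sum_{a\ni i}\mu^t_{a\to i}\Big),\qquad
B_{i-1}^{t+1}=f\Big(u_i+B_i^t+\sum_{a\ni i}\mu^t_{a\to i}\Big),\\
\eta^t_{i\to a}&=u_i+F_i^t+B_i^t+\sum_{b\ni i,\,b\ne a}\mu^t_{b\to i},\qquad
\mu^{t+1}_{a\to i}=\tanh^{-1}\Big(c_a\prod_{j\in a\setminus i}\tanh\eta^t_{j\to a}\Big).
\end{aligned}\tag{1}
$$
It starts from $F^0=B^0=\mu^0=0$. These are equations (31)–(34) of [1], with the likelihood scaled by the true noise variance. As BP requires, each ISI node forwards the field of its opposite endpoint.

We decide $x_i$ from the sign of the full belief $u_i+F_i^t+B_i^t+\sum_a\mu^t_{a\to i}$. We write $\mathrm{BER}_t$ for the limit of the average bit-error rate as $N\to\infty$. A receiver *decodes* if $\mathrm{BER}_t\to0$.

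### C. Density evolution

For fixed $t$, the neighborhood that determines a message is a tree with probability tending to one [3], [10]. We multiply each message by the transmitted value of its bit, so that positive values are correct.

Let $A_t$ have the law of $x_i(gy_i+F_i^t)$. Its mirror image $x_i(-gy_{i+1}+B_i^t)$ is an independent copy $A_t'$. The indicator $\chi$ of $x_i\ne x_{i-1}$ is a fair bit, and $gx_iy_i=2g\chi+W$, where $W\sim N(0,g)$ is independent of $\chi$. Substitution in (1) gives
$$
\begin{aligned}
A_0&=W_0+2g\chi_0,\qquad \mu_0=0,\\
A_{t+1}&=\Phi_{\chi_{t+1}}(A_t+M_t,\,W_{t+1}),\qquad M_t=\sum_{j=1}^{q}\mu_{t,j},\\
V_t&=A_t+A_t'+\sum_{j=1}^{q-1}\mu_{t,j},\qquad
\mu_{t+1}=\tanh^{-1}\prod_{j=1}^{p-1}\tanh V_{t,j},
\end{aligned}\tag{2}
$$
where
$$\Phi_0(h,W)=W+f(h-W),\qquad \Phi_1(h,W)=2g+W-f(h+2g+W).$$
The variables on each right-hand side of (2) are independent, and a second subscript denotes independent copies. We call the recursion that produces $A_t$ a *chain*. Finally, $\mathrm{BER}_t=\Pr(V_t+\mu_t\le0)$.

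The function $f$ is odd and increasing, with $f'<1$ and $|f|\le g$. It satisfies $e^{-2f(z)}\le e^{-2g}+e^{-2z}$. Hence $\Phi_\chi$ is 1-Lipschitz in $h$ and strictly increasing in $W$, so $A_t$ and $V_t$ have no atoms. The map $\Phi_0$ is increasing in $h$, is odd in the pair $(h,W)$, and lies between $h$ and $W$. Moreover,
$$|A_t-W_t-2g\chi_t|\le g,\qquad e^{-2\Phi_0(h,W)}\le e^{-2(g+W)}+e^{-2h},\qquad \Phi_1(h,W)\ge g+W,\tag{3}$$
$$\Phi_\chi\big(h+(-1)^\chi\delta,\,W+\delta\big)=\Phi_\chi(h,W)+\delta.\tag{4}$$

Put $\ell=\ln p$. A check with inputs $v_j$ has an output $\mu$ with $e^{-2|\mu|}\le\sum_je^{-2|v_j|}$ and $|\mu|\le\min_j|v_j|$. Therefore
$$\min_j|v_j|-\ell/2\le|\mu|\le\min_j|v_j|,\qquad \mu\ge\min_jv_j-\ell/2.\tag{5}$$

## III. THE SNR REQUIREMENT OF PR-BP

**Theorem 1.** *Fix $\rho\in(0,1)$ and $\varepsilon\in(0,1/8)$. For all sufficiently large $p$ and all $\rho p\le q<p$, PR-BP on the random-coset ensemble over the dicode channel behaves as follows.*

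*(a) If $\ln^9p\le s^2\le 2^{(1/8-\varepsilon)\log_2^2p}$, then $\mathrm{BER}_t\ge \ln^2p/(7p)$ for every $t\ge0$.*

*(b) If $s^2\ge 2^{(1/8+\varepsilon)\log_2^2p}$, then $\mathrm{BER}_t\to0$.*

Throughout this section $s^2\ge\ell^9$ and $p$ is large. All estimates are uniform in $g$, $q$, and $t$. We set
$$\pi_t=\Pr(V_t\le0),\qquad \nu_t=p\,\pi_t,\qquad \pi_*=\ell^2/p,\qquad \Delta=\sqrt g\,/\ell^{5/4}\ge\ell^{13/4}/2 .$$
The changes of measure in Lemmas 1 and 4 are those of the Gaussian and binomial mechanisms in differential privacy [11]. The spacing argument in Lemma 4 follows an idea of Erdős [12].

### A. Smoothness of the fields and balance of the checks

A random variable is *even* if its law is invariant under negation. Time $t$ is *balanced* if $\mu_t$ can be coupled with an even variable $\tilde\mu_t$ so that
$$\Pr(|\mu_t-\tilde\mu_t|>p^{-3})\le p^{-20}.$$
Time 0 is balanced. If at most $p^3$ independent messages from balanced times are replaced by their even versions, the total absolute change is at most 1, except with probability $p^{-17}$. In particular, a sum $S$ of such messages satisfies
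$$\Pr(S\le1)\ge1/3,\qquad \Pr(S\ge-1)\ge1/3.\tag{6}$$

**Lemma 1.** *Suppose that all times before $t$ are balanced. Let $X$ be independent of $A_t$, let $I$ be an interval, possibly unbounded, and let $|\delta|\le\Delta$. Then*
$$\Pr(A_t+X\in I)\le2\Pr\big(A_t+X\in I+[\delta-1,\delta+1]\big)+p^{-20}.$$

*Proof.* Put $\delta_t=\delta$ and $\delta_{k-1}=(-1)^{\chi_k}\delta_k$. By (4), adding $\delta_k$ to $W_k$ for every $k\le t$ changes $A_t$ to $A_t+\delta$. Let $\hat A_t$ be the value obtained when only the last $J=2\lceil1100\ell\rceil$ of the $W_k$ are shifted. If $t<J$, all are shifted and $\hat A_t=A_t+\delta$.

Otherwise, divide the last $J$ steps into pairs $(k,k+1)$. Consider a pair with
$$\chi_k=\chi_{k+1}=1,\qquad W_k,W_{k+1}\ge0,\qquad M_k\ge-1.$$
In both shifted chains the value at time $k$ is at least $g-\Delta$, by (3). The argument of $f$ at step $k+1$ is then at least $3g-2\Delta-1\ge g$. On $[g,\infty)$ the function $f$ varies by less than 1. So the two chains differ by less than 1 at time $k+1$, and the Lipschitz property keeps them that close. By (6), the pairs have the displayed property independently, each with probability at least $1/48$. Hence $|\hat A_t-A_t-\delta|\le1$ except with probability $p^{-21}$.

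Now condition on all the $\chi_k$, the $M_k$, and $X$. Under the shifted Gaussian law, the log-likelihood ratio of the shifted law to the original one is $N(v/2,v)$, with $v\le J\Delta^2/g=O(\ell^{-3/2})$. It exceeds $\ln2$ with probability at most $p^{-21}$. Thus
$$\Pr(\hat A_t+X\in E)\le2\Pr(A_t+X\in E)+p^{-21}$$
for every measurable set $E$. The two estimates give the lemma. ∎

**Lemma 2.** *If times $0,\dots,t$ are balanced and $\pi_t\ge\pi_*$, then time $t+1$ is balanced.*

*Proof.* With probability $1/16$, both chains in $V_t$ have $\chi_t=1$ and $W_t\ge0$. By (3) and (6), $\Pr(V_t\ge0)\ge1/48\ge\pi_*$. We can therefore choose $r>0$ with
$$\min\{\Pr(V_t\le-r),\ \Pr(V_t\ge r)\}=\pi_*/8.$$
Suppose that the first term attains the minimum; the other case is symmetric. Put $r'=r-\Delta+1$. Lemma 1 with $\delta=-\Delta$ gives $\Pr(V_t\le-r')\le\pi_*/2$. It follows that $r'>0$ and $\Pr(|V_t|\le r')\ge\pi_*/2$.

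At a check, replace each input of magnitude at least $r$ by $\pm\infty$, keeping its sign, and call the new output $\mu^\circ$. The law of a modified input has a mixture component of weight $\pi_*/4$ that equals $\pm\infty$ with a fair sign. Let $G$ be the event that some input comes from this component and some input has magnitude at most $r'$. Then
$$\Pr(G^c)\le2(1-\pi_*/4)^{p-1}\le p^{-20}.$$
The event $G$ does not depend on the fair signs, so $\tilde\mu_{t+1}=\mu^\circ\mathbf 1_G$ is even.

On $G$ we have $|\mu^\circ|\le r'$ and $\tanh\mu_{t+1}=\theta\tanh\mu^\circ$, with $0\le1-\theta\le2pe^{-2r}$. The mean value theorem gives
$$|\mu_{t+1}-\mu^\circ|\le2pe^{-2r}\cosh^2r'\le2pe^{2-2\Delta}\le p^{-3}.\qquad∎$$

### B. Persistence of errors

**Lemma 3.** *If $1\le j\le p$ and times $0,\dots,t+j$ are balanced, then*
$$\pi_{t+j}\ge4^{-j}\pi_t/8-p^{-17}.$$

*Proof.* Unfold the two chains in $V_{t+j}$ back to their inputs $h=A_t+M_t$ and $h'=A_t'+M_t'$. The sum $h+h'$ is a copy of $V_t$ plus $q+1$ further check messages. Replace these $q+1$ messages, and all the check messages of later times in the unfolding, by their even versions. This replaces $2qj$ messages. So the resulting value $\tilde V$ is within 1 of $V_{t+j}$, except with probability $p^{-17}$. After the replacement, $\Pr(h+h'\le0)\ge\pi_t/2$.

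Independently, with probability $4^{-j}$, the last $j$ indicators $\chi$ vanish in both chains. In that case
$$\tilde V=\Psi(h,\omega)+\Psi(h',\omega')+Z.$$
Here $\Psi$ is a composition of maps $\Phi_0$, the vectors $\omega,\omega'$ collect the noise samples and even check sums of the two chains, and $Z$ is the final even check sum. The variables $\omega,\omega',Z$ are independent and even, and $\omega,\omega'$ have the same law. The map $\Psi$ is increasing in its first argument, and $\Psi(-h,-\omega)=-\Psi(h,\omega)$. If $h\le-h'$, then
$$\tilde V\le\Psi(h',\omega')-\Psi(h',-\omega)+Z.$$
Given $h$ and $h'$, the right side is even. Therefore $\Pr(V_{t+j}\le1)\ge4^{-j}\pi_t/4-p^{-17}$. Lemma 1 with $\delta=-2$ completes the proof. ∎

Let $T\le\infty$ be the first time with $\pi_T<\pi_*$. By Lemma 2, all times up to and including $T$ are balanced. We have $\pi_0\ge1/8$, because $V_0$ is a centered Gaussian when both initial indicators vanish. Lemma 3 now gives
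$$4^T\ge p/(65\ell^2).\tag{7}$$
If $T$ is finite, it also gives
$$\ell^2\le\nu_{T-j}\le9\cdot4^j\ell^2\qquad\text{for }1\le j\le\min(T,p).\tag{8}$$

### C. Growth of the check messages

Time $t$ has *amplitude* $r$ if $\Pr(\mu_t\ge r)\ge1/3$ and $\Pr(\mu_t\le-r)\ge1/3$.

**Lemma 4.** *Suppose that times $0,\dots,t+1$ are balanced and that $\nu_t\ge1$.*

*(a) If $400\nu_t\ell\le\Delta$, then time $t+1$ has amplitude $\Delta/(400\nu_t)\ge\ell$.*

*(b) If time $t$ has amplitude $r\ge\ell$ and $\nu_t\le\sqrt p/\ell^2$, then time $t+1$ has amplitude $r\sqrt p/(100\ell\nu_t)$.*

*Proof.* We first observe that
$$a\ge\ell\ \text{ and }\ \Pr(|V_t|<a)\le\frac1{10p}\quad\Longrightarrow\quad\text{time }t+1\text{ has amplitude }a/2.\tag{9}$$
Indeed, (5) gives $|\mu_{t+1}|\ge a/2$ with probability at least $0.9$. By balance, each of the events $\mu_{t+1}\ge-p^{-3}$ and $\mu_{t+1}\le p^{-3}$ has probability at least $1/2-p^{-20}$. This proves (9). Put $m=\lceil40\nu_t\rceil$.

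(a) Let $a=\Delta/(4m)\ge\Delta/(164\nu_t)$. For $1\le k\le m$, the intervals $[-a-1,a+1]-4ka$ are disjoint and lie on the negative half-line. Summing Lemma 1 over them gives
$$\Pr(|V_t|\le a)\le2\pi_t/m+p^{-20}\le1/(10p).$$
Now apply (9).

(b) Write the law of $\mu_t$ as an equal mixture of three laws, the first supported on $[r,\infty)$ and the second on $(-\infty,-r]$. Let $K$ of the $q-1$ check messages in $V_t$ come from the first two laws. Then $K\ge q/2$, except with probability exponentially small in $p$. Given $K$, the number $Y$ from the second law is binomial with parameters $K$ and $1/2$.

Draw $K$ independent pairs, each with one sample from the first law and one from the second. Let $v(k)$ be the value of $V_t$ when the first $k$ pairs contribute their negative sample and the others their positive sample. Given $K$, the variable $V_t$ has the law of $v(Y)$, with $Y$ independent of $v(\cdot)$. Also $v(k+1)\le v(k)-2r$.

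Assume $K\ge q/2$, and call $k$ *central* if $|k-K/2|\le\sqrt p\,\ell^{3/4}$. By Hoeffding's inequality, $Y$ is central except with probability $2e^{-2\ell^{3/2}}$. For central $k$ and $0\le i\le\sqrt p/\ell$,
$$\frac{\Pr(Y=k)}{\Pr(Y=k+i)}=\prod_{j=1}^{i}\frac{k+j}{K-k-j+1}\le\exp\big(O(\ell^{-1/4})\big)\le2.$$
Let $d=\lfloor\sqrt p/(\ell m)\rfloor\ge\sqrt p/(50\ell\nu_t)$. The central $k$ with $|v(k)|<dr$ form a set of at most $d$ consecutive integers. Its translates by $d,2d,\dots,md$ are disjoint, and $v$ is negative on each of them. Each translate has at least half the probability of the set. Averaging over $K$ and $v(\cdot)$, we obtain
$$\Pr(|V_t|<dr)\le2\pi_t/m+p^{-20}\le1/(10p).$$
Now apply (9) with $a=dr$. ∎

### D. Failure below the critical SNR

*Proof of Theorem 1(a).* Suppose that $T<\infty$. We claim that time $T$ has amplitude $10g$. By (7), all the times used below are nonnegative.

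First let $g\le p^2$. By (8), $\nu_{T-j}=O(\ell^2)$ for $j\le6$. Since $\Delta\ge\ell^{13/4}/2$, Lemma 4(a) applies at time $T-6$. Five applications of Lemma 4(b) then give amplitude $p^{5/2-o(1)}\ge10g$ at time $T$.

Now let $g>p^2$. Let $j_0$ be the largest integer with $9\cdot4^{j_0}\ell^4\le\sqrt p$, so that $j_0=(1/4-o(1))\log_2p$. By (8), $\nu_{T-j}\le\sqrt p/\ell^2$ for $1\le j\le j_0$. Lemma 4(a) at time $T-j_0$ gives an amplitude of at least $\max(\ell,\sqrt g/p)$. For $j=j_0-1,\dots,1$, Lemma 4(b) at time $T-j$ multiplies the amplitude by at least
$$\frac{\sqrt p}{900\cdot4^j\ell^3}\ge4^{j_0-j}.$$
Time $T$ therefore has amplitude
$$\frac{\sqrt g}{p}\,2^{j_0(j_0-1)}=\sqrt g\;2^{(1/16-o(1))\log_2^2p}\ge10g.$$
The last step uses the upper bound on $s^2$. This proves the claim.

With probability at least $1/4$ we have $A_T+A_T'\le6g$, by (3). With probability at least $1/3$, a given check message in $V_T$ is at most $-10g$. With probability at least $1/3$, the other $q-2$ messages sum to at most 1. These events are independent, so $\pi_T\ge1/36$. This contradicts $\pi_T<\pi_*$.

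Hence $T=\infty$. Every time is balanced, and $\pi_t\ge\pi_*$ for all $t$. By (6), $\Pr(V_t+\mu_t\le1)\ge\pi_*/3$. Lemma 1 with $\delta=-2$ gives $\mathrm{BER}_t\ge\pi_*/6-p^{-20}\ge\pi_*/7$. ∎

*Remark.* The decision rule printed as (35) in [1] omits the ISI messages. It does worse in this range. When a symbol equals both of its neighbors, $x_iu_i$ is $N(0,2g)$. Since every time is balanced, that rule errs with probability at least $1/8-o(1)$ at every iteration.

### E. Convergence above the critical SNR

We begin with a stability criterion that does not require consistent messages. It does not use the standing assumption on $s^2$.

**Lemma 5.** *Fix a constant $C$, and let $p$ be large. Let $0<\lambda\le1$ and $z_t=\mathbb Ee^{-\lambda\mu_t}$. Suppose that $\mathbb Ee^{-\lambda(A_t+A_t')}\le p^C$ for all $t$, and that $z_t\le1/2$ for some $t$. Then PR-BP decodes.*

*Proof.* By (5),
$$\mathbb Ee^{-\lambda\mu_{t+1}}\le p^{3/2}\,\mathbb Ee^{-\lambda V_t}.\tag{10}$$
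Hence $z_{t+1}\le p^{C+2}z_t^{q-1}$, which is at most $z_t/2$ when $z_t\le1/2$. Finally, $\mathrm{BER}_t\le p^Cz_t^q$. ∎

For the rest of this subsection, assume the hypothesis of Theorem 1(b). Put $k_t=p\,4^{-t-1}$. Then $k_t/p$ is the probability that all the indicators in the two chains of $V_t$ vanish. Let $t_1$ be the last time with $k_t\ge\ell^3$. By (7), times $0,\dots,t_1+1$ are balanced. Define
$$\tau_0=\sqrt g,\qquad
\tau_{t+1}=\begin{cases}(2+\ell^4\sqrt p/k_t)\,\tau_t,&t\le t_1,\\ p^2\tau_t,&t>t_1.\end{cases}$$

**Lemma 6.** *For all $t$,*
$$\mathbb Ee^{-A_t/\tau_t}\le4,\qquad\mathbb Ee^{-\mu_t/\tau_t}\le1+1/p.$$
*For $t\le t_1+1$, we also have $\Pr(|\mu_t|>\tau_t/\sqrt p)\le p^{-20}$.*

*Proof.* The statements hold at $t=0$. Assume that they hold up to time $t$. Since $\Phi_\chi(h,W)\ge\min(h,W)$, we have $\mathbb Ee^{-A_{t+1}/\tau_t}\le e^{1/2}+4e\le16$. As $\tau_{t+1}\ge2\tau_t$, Jensen's inequality gives the bound on $A_{t+1}$.

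Next, $\mathbb Ee^{-V_t/\tau_t}\le16e$, so (10) gives
$$\mathbb Ee^{-\mu_{t+1}/\tau_t}\le p^2.\tag{11}$$
If $t>t_1$, Jensen's inequality yields $\mathbb Ee^{-\mu_{t+1}/\tau_{t+1}}\le p^{2/p^2}\le1+1/p$, and the step is complete.

Let $t\le t_1$. For $k\le t$, set $\tilde\mu_k$ to zero whenever its magnitude exceeds $1.1\tau_k/\sqrt p$. The truncated variable is still even. By the induction hypothesis, it is within $p^{-3}$ of $\mu_k$ except with probability $2p^{-20}$.

Condition on all indicators vanishing in both chains of $V_t$, and replace every check message by its truncated version. Except with probability $2p^{-17}$, this moves $V_t$ by at most 1. The new value is $X+X'+R$. Here $X$ consists of one chain and $\lfloor(q-1)/2\rfloor$ of the final messages, $X'$ is an independent copy of $X$, and $R$ is zero or a single message. The variable $X$ is even.

A sum of at most $q$ truncated messages has standard deviation at most $2\tau_t$. Also $|\Phi_0(h,W)|\le|h|+|W|$. Hence $\mathbb E|X|\le3(t+1)\tau_t\le3\ell\tau_t$, and $X$ lies in $[-6\ell\tau_t,6\ell\tau_t]$ with probability at least $1/2$.

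Cover this interval by at most $13k_t/\ell^3$ disjoint intervals of length $b=\ell^4\tau_t/k_t$. By the Cauchy–Schwarz inequality, $X$ and $-X'$ fall in the same one with probability at least $\ell^3/(52k_t)$. Moreover, $b+|R|+1\le\tau_{t+1}/\sqrt p$. Removing the conditioning, we find
$$\Pr\big(|V_t|\le\tau_{t+1}/\sqrt p\big)\ge\ell^3/(53p).$$
One such input suffices to make the check output small, by (5). Therefore
$$\Pr\big(|\mu_{t+1}|>\tau_{t+1}/\sqrt p\big)\le\big(1-\ell^3/(53p)\big)^{p-1}\le p^{-20}.$$

We may now truncate $\tilde\mu_{t+1}$ in the same way. The event on which it is within $p^{-3}$ of $\mu_{t+1}$ contributes at most $e^{p^{-3}}\cosh(1.1/\sqrt p)\le1+0.7/p$ to $\mathbb Ee^{-\mu_{t+1}/\tau_{t+1}}$. The complementary event contributes at most $(2p^{-20}\cdot p^2)^{1/2}$, by Cauchy–Schwarz and (11). The total is at most $1+1/p$. ∎

*Proof of Theorem 1(b).* Let $t_2$ be the first time with $k_t\le1/200$, and put $\tau=\tau_{t_2+1}$. Since $t_1=O(\ell)$ and $t_2-t_1=O(\ln\ell)$,
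$$\log_2\frac{\tau}{\sqrt g}\le\sum_{t\le t_1}\max\Big(0,\log_2\frac{\sqrt p}{k_t}\Big)+O(\ell\ln\ell).$$
The sum has at most $\frac14\log_2p+1$ nonzero terms, and the $j$th of them is at most $2j$. Thus
$$\tau\le\sqrt g\;2^{(1/16+o(1))\log_2^2p}\le g/p^2.$$

Apply Markov's inequality to the bounds of Lemma 6. Except with probability $O(\ell e^{-p})$, every noise sample, check sum, and chain value in the two chains of $V_{t_2}$ is at least $-g/p$. The same holds for the final check sum.

Suppose that this happens and that one chain has $\chi_k=1$ for some $k\le t_2$. Then its value at time $k$ is at least $g-g/p$. By (3), $\Phi_\chi(h,W)\ge\min(h,g+W)-1$, so each later step lowers this bound by at most $g/p+1$. It follows that $V_{t_2}\ge g/2$. Neither chain has such a $k$ with probability $k_{t_2}/p\le1/(200p)$. Hence $\Pr(V_{t_2}<g/2)\le1/(100p)$, and (5) gives $\mu_{t_2+1}\ge g/3$ with probability at least $0.99$.

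Take $\lambda=6/g$. Since $2\lambda\le1/\tau$, Lemma 6 gives $\mathbb Ee^{-2\lambda\mu_{t_2+1}}\le2$. By Cauchy–Schwarz,
$$z_{t_2+1}\le e^{-2}+\sqrt{0.02}<1/2.$$
By (3), $A_t\ge W_t-g$, so $\mathbb Ee^{-\lambda(A_t+A_t')}\le e^{13}$ for all $t$. Lemma 5 completes the proof. ∎

## IV. COMPARISON WITH TURBO EQUALIZATION

### A. A corrected start

With the zero start, the field $gy_i+F_i^0$ treats the unknown neighbor $x_{i-1}$ as if it were 0. Averaging over its two possible values instead gives
$$F_i^0=f(-gy_i),\qquad B_i^0=f(gy_{i+1}),\qquad \mu^0=0.\tag{12}$$
We compare this start with turbo equalization, in which check messages are kept between BCJR passes. The next result uses only the standard theory of consistent densities [3], [10]. We include it to measure the loss in Theorem 1.

**Proposition 1.** *Consider the random-coset ensemble with any $3\le q<p$ on the dicode channel. PR-BP with the start (12) and turbo equalization have the same limiting bit-error rate. It is no larger than that of PR-BP with the zero start at any iteration. It equals zero whenever $s^2\ge2\ln4p$.*

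*Proof.* With (12), the quantity $gy_i+F_i^0$ is exactly half the log-likelihood ratio of $x_i$ given $y_i$. By induction, each belief is the exact posterior given the outputs and parities in a subtree of the infinite computation tree. The same is true of turbo equalization. For both receivers these subtrees increase to the whole tree. By martingale convergence, both error rates tend to the optimal error rate given the whole tree. The zero-start decision is a function of the same observations, so it cannot do better.

With (12), the recursion (2) holds with $A_0=\Phi_{\chi_0}(0,W_0)$. The quantities $b_t=\mathbb Ee^{-A_t}$ and $z_t=\mathbb Ee^{-\mu_t}$ are now Bhattacharyya parameters, so they are at most 1. By (3), $b_{t+1}\le e^{-g/2}+b_t/2$, and hence $\limsup b_t\le2e^{-g/2}$.

The Bhattacharyya parameter of a check output is at most the sum of those of its inputs [10]. Thus $z_{t+1}\le(p-1)b_t^2z_t^{q-1}$. For $g\ge\ln4p$ we have $\limsup\,(p-1)b_t^2\le(p-1)/p<1$. So $z_t\to0$, and $\mathrm{BER}_t\le z_t^q\to0$. ∎

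The bound on $b_t$ also shows that BCJR detection with no code has bit-error rate at most $4e^{-s^2/2}$. In the range of Theorem 1(a), PR-BP is therefore far worse than a detector that ignores the code.

### B. Two-tap channels without a spectral null

**Proposition 2.** *Fix $|\alpha|<1$, $n\ge1$, and $\rho\in(0,1)$. For large $p$ and $\rho p\le q<p$, PR-BP with the zero start decodes the random-coset ensemble on $h(D)=1-\alpha D^n$ whenever $s^2\ge50(1-|\alpha|)^{-4}\ln p$.*

*Proof.* Here $s^2=(1+\alpha^2)g$ and $u_i=g(y_i-\alpha y_{i+n})$. The coupling is $\alpha g$, so each ISI message has magnitude at most $g$. Given the symbols, $x_iu_i$ is Gaussian, with mean at least $(1-|\alpha|)^2g$ and variance at most $2g$.

Put $\kappa=5/(1-|\alpha|)^2$ and $\lambda=\kappa\ell/g$. The hypothesis gives $g\ge\kappa^2\ell$, so $\lambda\le1$ and
$$\mathbb Ee^{-\lambda x_iu_i}\le p^{-4}.$$
By (10), $z_1\le1/2$. At every time, the channel part $x_i(u_i+F_i^t+B_i^t)$ is at least $x_iu_i-2g$. The proof of Lemma 5 therefore applies with this part in place of $A_t+A_t'$, and with $C=2\kappa$. ∎

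### C. Complexity and delay

The start (12) costs two evaluations of $f$ per symbol, performed once and in parallel. The iterations (1) are unchanged, so their delay remains independent of the block length. For large $p$, this change lowers the SNR beyond which decoding always succeeds from $(0.376\ldots+o(1))\log_2^2p$ dB to at most $10\log_{10}(2\ln4p)$ dB.

## V. CONCLUSIONS

We have analyzed PR-BP on random cosets of large-degree regular LDPC codes over the dicode channel, in the limit of long blocks. Although its equations are exact on a tree, the zero start leaves it failing from $s^2=\ln^9p$ up to $s^2=2^{(1/8-o(1))\log_2^2p}$, and the constant $1/8$ cannot be improved. For a fixed two-tap target with $|\alpha|<1$, an SNR of order $\ln p$ suffices. On the dicode channel, the corrected start (12) recovers the limiting performance of turbo equalization.

Two questions remain. Our estimates do not give a realistic value of the smallest degree at which the failure appears. We have also not settled the range $2\ln4p\le s^2<\ln^9p$. If PR-BP decodes anywhere in that range, then by Theorem 1 its success is not monotone in the SNR.
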